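# How Much Positivity Helps in Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this report we measure how many uniformly sampled entries can be saved by knowing that a matrix is positive semidefinite. For every $n\times n$ positive semidefinite matrix of rank $r$ and coherence $\mu$, nuclear norm minimization needs $\Omega(\mu rn)$ entries, and trace minimization over the semidefinite cone needs $\Omega(\min\{\mu rn,n^{3/2}\})$. If diagonal entries are never sampled, the second bound becomes $\Omega(\min\{\mu rn,\sqrt{\mu r}\,n^{5/4}\})$. For $4\le\mu\le n/(2r)$ we construct matrices attaining both trace bounds up to an additive $O(rn\log n)$. The largest possible saving from the positivity constraint is a factor $\Theta(\sqrt n)$. We also determine the sample size of trace minimization for each individual matrix, within a factor $O(\log n+\sqrt{r\log n})$.

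## 1 Introduction

Covariance, kernel and Gram matrices often have to be reconstructed from a few of their entries. Such a matrix $M$ is known in advance to be positive semidefinite (PSD). Given its entries on a set $\Omega$, one can ignore this knowledge and solve

$$\text{minimize } \|X\|_*\quad\text{subject to } X_{ij}=M_{ij},\ (i,j)\in\Omega, \tag{1.1}$$

or use it and solve

$$\text{minimize } \operatorname{Tr}X\quad\text{subject to } X\succeq0,\ X_{ij}=M_{ij},\ (i,j)\in\Omega. \tag{1.2}$$

Both programs appear in Candès and Recht [2], who proved that (1.1) recovers matrices of small rank $r$ and coherence $\mu$ from random entries. Candès and Tao [3], Gross [4], Recht [5] and Chen [6] reduced the sample size to $O(\mu rn\log^2n)$. For PSD matrices, Narasimhan [1] states a bound of $O(\mu rn\log n\log\log n)$ under an additional entrywise assumption, and suggests that the last factor is unnecessary. Following Ding and Chen [7], Hariri [8] and Yan et al. [9] recently reached $O(\mu rn\log n)$ for all matrices, which is optimal in the worst case.

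These results leave open whether a given PSD matrix can be completed from far fewer entries than its coherence suggests. We show that with (1.1) it never can, and that with (1.2) the answer changes at $n^{3/2}$ samples.

Each pair $(i,j)\in[n]^2$ belongs to $\Omega$ independently with probability $p=m/n^2$. A program *completes* $M$ if $M$ is its unique minimizer. Let $m_{\rm nuc}(M)$ and $m_{\rm tr}(M)$ be the least $m\le n^2$ at which (1.1) and (1.2), respectively, complete $M$ with probability at least $1/2$. The two objectives agree on PSD matrices, so $m_{\rm tr}\le m_{\rm nuc}$.

**Definition 1.1.** (Capped coherence) Let $U\subseteq\mathbb R^n$ be the column space of $M$, of dimension $r\ge1$, and let $\|v\|_0$ count the nonzero entries of $v$. Set

$$\theta(U)=\max_{0\ne v\in U}\frac{\|v\|_\infty^2}{\|v\|^2},\qquad \kappa=\max_{0\ne v\in U}\min\left\{\frac{\|v\|_\infty^2}{\|v\|^2},\ \frac1{\sqrt{\|v\|_0}}\right\}.$$

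The usual coherence is given by $\theta(U)=\mu r/n$. We call $\kappa$ the capped coherence.

The cap discounts a spike in a vector with many nonzero entries, however small those entries are. Writing $\theta=\theta(U)$, we always have $\min\{\theta,n^{-1/2}\}\le\kappa\le\theta$.

Below, $c$ and $C$ are positive absolute constants, and $n$ exceeds an absolute constant. The main theorem says that $\kappa$ replaces $\theta$ once positivity is imposed.

**Theorem 1.2.** *Every $n\times n$ PSD matrix $M$ of rank $r\ge1$ satisfies*

$$m_{\rm nuc}(M)\ge\tfrac12\mu rn,\qquad c\,\kappa n^2\le m_{\rm tr}(M)\le C\big(\log n+\sqrt{r\log n}\big)\kappa n^2.$$

Neither the term $\log n$ nor the factor $\sqrt r$ can be removed. The two programs compare as follows.

**Theorem 1.3.**

(a) *Every nonzero PSD matrix has $m_{\rm tr}\ge c\min\{\mu rn,n^{3/2}\}$. If $m_{\rm tr}<cn^{3/2}$, then $m_{\rm nuc}\le Cm_{\rm tr}\log n$.*

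(b) *The supremum of $m_{\rm nuc}/m_{\rm tr}$ over nonzero $n\times n$ PSD matrices is $\Theta(\sqrt n)$.*

(c) *Let $M$ be the Gram matrix of $n\ge r$ vectors in $\mathbb R^r$, any $r$ of which are independent. Then $m_{\rm tr}\le C\sqrt{r\log n}\,n^{3/2}$, whatever the coherence. If one vector is lengthened sufficiently, then $m_{\rm tr}\ge\frac14\sqrt r\,n^{3/2}$.*

The upper bounds above use the roughly $m/n$ diagonal entries that happen to be sampled. Positivity can give a polynomial saving even without them. Let the *off-diagonal program* be (1.2) with the constraints on the diagonal deleted. Define $m_{\rm off}$ accordingly, with value $\infty$ if no $m\le n^2$ suffices. Put

$$\|v\|_\sharp=\sum_jj^{-1/4}v_{(j)},\qquad \kappa^\circ=\max_{0\ne v\in U}\min\left\{\frac{\|v\|_\infty^2}{\|v\|^2},\ \frac{\|v\|_\infty}{\|v\|_\sharp}\right\},$$

where $v_{(1)}\ge v_{(2)}\ge\cdots$ are the absolute values of the entries. This Lorentz norm is within a logarithmic factor of the $\ell_{4/3}$ norm.

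**Theorem 1.4.** *Every nonzero PSD matrix satisfies*

$$m_{\rm off}\ge c\,\kappa^\circ n^2\ge\tfrac c2\min\{\mu rn,\sqrt{\mu r}\,n^{5/4}\}.$$

*If $r=1$ and $C\kappa^\circ n^2\log^2n\le m\le n^2$, the off-diagonal program completes $M$ with high probability.*

For example, let $M=vv^*$ with $v_j=j^{-\alpha}$ for a fixed $0\le\alpha<3/4$. Up to logarithmic factors,

$$m_{\rm nuc}\approx n^{\min\{1+2\alpha,\,2\}},\qquad m_{\rm off}\approx n^{\min\{1+2\alpha,\,5/4+\alpha\}},\qquad m_{\rm tr}\approx n^{\min\{1+2\alpha,\,3/2\}}.$$

The last theorem shows that the lower bounds for the trace programs are sharp.

**Theorem 1.5.**

(a) *For $r\ge1$ and $4\le\mu\le n/(2r)$ there is a PSD matrix of rank $r$ and coherence $\mu$ with*

$$m_{\rm tr}\le C\big(rn\log n+\min\{\mu rn,n^{3/2}\}\big),\qquad m_{\rm off}\le C\big(rn\log n+\min\{\mu rn,\sqrt{\mu r}\,n^{5/4}\}\big),$$

*the second bound holding whenever its right side is at most $n^2$.*

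(b) *Let $m=\lambda n^{3/2}$ with $\lambda>0$ fixed. Along any sequence of PSD matrices with $\mu r/\sqrt n\to\infty$, program (1.2) succeeds with probability at most $1-e^{-2\lambda^2}+o(1)$. A sequence of rank one attains this value.*

The lower bounds in [3, 8, 9] and in Chen et al. [10] exhibit a hard matrix within a class. Ours concern specific programs but hold for every matrix. For Gaussian measurements, Oymak and Hassibi [11] analyze both programs, and there positivity changes the sample size by a constant factor. When the measurements fix the trace, positivity alone can force uniqueness [12]. Cosse and Demanet [13] discuss rank-one completion with a fully known diagonal and give fixed patterns on which (1.1) fails. At $p=1$ the off-diagonal program is minimum trace factor analysis. Saunderson et al. [14] show that it succeeds when $\theta<1/2$, using the balance condition of Delorme and Poljak [15]. We know of no earlier polynomial separation between (1.1) and (1.2) under uniform sampling.

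Our lower bounds shorten one Gram vector and repair its observed inner products by lengthening its neighbors. The cost of the repair is a variant of the Lovász theta function [16] of the neighborhood. The neighborhood has average degree of order $np^2$, so it begins to matter at $m=n^{3/2}$. At the same point, neighbors with known diagonal entries appear. For the upper bound these serve as anchors, as in sensor network localization [17], and we analyze them with the rescaling of Barthe [18] and Forster [19]. Without anchors, we construct a dual certificate directly.

## 2 Preliminaries

Matrices are real, and $X^*$ is the transpose. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^*$. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. For a subspace $V$, let $V(S)$ consist of its vectors supported in $S$. We set $\theta(\{0\})=0$.

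High probability means $1-O(n^{-2})$. Unnumbered constants may change between lines. Adding observations preserves completion, so success probabilities are nondecreasing in $p$. By Cauchy–Schwarz,

$$\|v\|_\sharp\le\sqrt2\,\|v\|_0^{1/4}\|v\|. \tag{2.1}$$

### 2.1 Useful Theorems

We rely on four results from the literature.

**Theorem 2.1** (Nuclear norm completion [8, Theorem 1.1], [9, Theorem 1]). *Let $M$ be a fixed $n\times n$ PSD matrix with column space $U$. If $p\ge C_0\theta(U)\log n$, then (1.1) completes $M$ with probability at least $1-n^{-3}$.*

**Theorem 2.2** (Matrix Chernoff [20]). *Let $W$ be a sum of independent PSD $k\times k$ matrices of norm at most $R$, with $\mathbb EW\succeq\lambda I$. Then $W\succeq\lambda I/2$ with probability at least $1-ke^{-\lambda/(8R)}$.*

**Theorem 2.3** (Adjacency matrices). *Let $A$ be the adjacency matrix of the random graph $G(k,q)$.*

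(i) [21, Corollary 3.12 and Remark 3.13] *For $t\ge0$, $\ \mathbb P[\|A-\mathbb EA\|\ge C\sqrt{kq}+t]\le ke^{-t^2/C}$.*

(ii) [22] *Let $kq\ge1$. With probability at least $1-1/k$ the following holds. If the edges incident to any set of at most $10/q$ vertices are deleted, leaving adjacency matrix $A'$ and maximum degree $d'$, then $\|A'-\mathbb EA\|\le C(\sqrt{kq}+\sqrt{d'})$.*

**Theorem 2.4** (Hamilton cycles [23]). *For all sufficiently large $k$ and all $q$, the probability that $G(k,q)$ has no Hamilton cycle is at most twice the probability that it has a vertex of degree less than two. In particular, it is at most $2k^2(1-q)^{k-2}$.*

## 3 Setup

The observed positions above and below the diagonal define independent copies $G_1,G_2$ of $G(n,p)$. Their union $G$ has edge probability $q=2p-p^2$. Call $j$ an *anchor* if $(j,j)\in\Omega$.

Failure can be tested one vector at a time. If $v\in U$, then $M-\varepsilon vv^*\succeq0$ for some $\varepsilon>0$. Suppose that, in any of the three programs, $X$ is feasible for the target $vv^*$ and has objective below $\|v\|^2$. Then

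$$M-\varepsilon vv^*+\varepsilon X \tag{3.1}$$

is feasible for $M$ and has objective below $\operatorname{Tr}M$.

For $w\in\mathbb R^n$ define

$$\Theta(w)=\min\{\operatorname{Tr}Z:\ Z\succeq ww^*,\ Z_{jl}=0\text{ for all edges }jl\text{ of }G\}.$$

We may take $Z$ to vanish in the rows and columns where $w$ does. The choice $Z=\|w\|^2I$ gives $\Theta(w)\le n\|w\|^2$. Moreover, $\sqrt\Theta$ is subadditive, as follows by optimizing over $0<t<1$ in

$$(w+z)(w+z)^*\preceq \frac{ww^*}{t}+\frac{zz^*}{1-t}.$$

**Theorem 3.1.** *Let $v\in U$, and let $N$ be the set of neighbors $j$ of vertex $1$ in $G$ with $v_j\ne0$. If $\Theta(v_N)<v_1^2$, the off-diagonal program does not complete $M$. If in addition $N\cup\{1\}$ contains no anchor, neither does (1.2).*

*Proof.* Let $Z$, supported on $N\times N$, attain $\Theta(v_N)$. For $t>0$ consider the PSD matrix

$$X=(v-tv_1e_1)(v-tv_1e_1)^*+t(v_1e_1+v_N)(v_1e_1+v_N)^*+t(Z-v_Nv_N^*).$$

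For every neighbor $j$ of $1$ we have $X_{1j}=v_1v_j$. For $j,l\ne1$ we have $X_{jl}=v_jv_l+tZ_{jl}$. Thus $X$ agrees with $vv^*$ on all edges, and on the diagonal outside $N\cup\{1\}$. Finally,

$$\operatorname{Tr}X=\|v\|^2-t\big(v_1^2-\Theta(v_N)\big)+t^2v_1^2,$$

which is below $\|v\|^2$ for small $t$. Apply (3.1). □

To prove success without the diagonal we use the following standard form of dual certificate. Appendix A verifies it.

**Theorem 3.2.** *Let $v\ne0$ have support $S$. Suppose that $Y\succeq0$ is indexed by $S$, that $Y_{jl}=0$ for distinct nonadjacent $j,l$, and that*

$$\ker Y=\operatorname{span}(\mathbf 1),\qquad Y_{jj}=v_j^2\quad(j\in S).$$

*Then the off-diagonal program completes $vv^*$.*

## 4 Constructing a Cheaper Completion

We begin with the nuclear norm, where changing one row is enough.

**Theorem 4.1.** *Program (1.1) completes a nonzero PSD matrix with probability at most $m/(\mu rn)$.*

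*Proof.* After relabeling, choose a unit vector $v\in U$ with $v_1^2=\theta$. Let $R=\{j:(1,j)\in\Omega\}$. The matrix

$$X=(v-tv_1e_1)v^*+tv_1e_1v_R^*$$

agrees with $vv^*$ on $\Omega$. As $t\downarrow0$,

$$\|X\|_*\le\sqrt{1-(2t-t^2)\theta}+t\sqrt\theta\,\|v_R\|=1-t\sqrt\theta\big(\sqrt\theta-\|v_R\|\big)+O(t^2).$$

By (3.1), completion requires $\|v_R\|^2\ge\theta$. Since $\mathbb E\|v_R\|^2=p$, this has probability at most $p/\theta=m/(\mu rn)$. □

This gives the first bound of Theorem 1.2. Imposing symmetry in (1.1) changes it by at most a factor of two: enlarge $R$ by the indices $j$ with $(j,1)\in\Omega$, and use $(X+X^*)/2$.

For the trace programs we need an estimate whose proof is deferred to Section 5.

**Theorem 4.2.** *Fix $v$ with $|v_1|=\|v\|_\infty$, and define $N$ as in Theorem 3.1. For $0<p\le1/4$,*

$$\mathbb E\sqrt{\Theta(v_N)}\le C\big(\sqrt p\,\|v\|+p\|v\|_\sharp\big).$$

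Fix a nonzero $v\in U$, label its largest coordinate $1$, and put $s=\|v\|_0$. Theorems 3.1 and 4.2 and Markov's inequality give

$$\mathbb P[\text{the off-diagonal program completes }M]\le\epsilon(v):=C\,\frac{\sqrt p\,\|v\|+p\|v\|_\sharp}{\|v\|_\infty}. \tag{4.1}$$

The set $N\cup\{1\}$ is free of anchors with probability $(1-p)(1-pq)^{s-1}$. Hence

$$\mathbb P[(1.2)\text{ completes }M]\le1-(1-p)(1-pq)^{s-1}+\epsilon(v)\le p+2sp^2+\epsilon(v). \tag{4.2}$$

The remaining lower bounds come from three choices of $v$.

First let $v$ attain $\kappa^\circ$ and take $p=c\kappa^\circ$. Then $\epsilon(v)\le C(\sqrt c+c)<1/2$ for small $c$. Also $\kappa^\circ\ge\min\{\theta,\sqrt{\theta/2}\,n^{-1/4}\}$ by (2.1). This proves the lower bounds of Theorem 1.4.

Next let $v$ attain $\kappa$. A minimum is at most a geometric mean, so

$$\kappa\le\frac{\|v\|_\infty}{s^{1/4}\|v\|}\le\frac{\sqrt2\,\|v\|_\infty}{\|v\|_\sharp}.$$

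At $p=c\kappa$, the right side of (4.2) is at most $c+2c^2+C(\sqrt c+\sqrt2c)<1/2$ for small $c$. Thus $m_{\rm tr}\ge c\kappa n^2$. Theorem 1.3(a) follows from $\kappa\ge\min\{\theta,n^{-1/2}\}$ and Theorem 2.1. Since $m_{\rm nuc}\le n^2$, so does the upper bound in Theorem 1.3(b).

Finally let $v$ attain $\theta$, with $p=\lambda/\sqrt n$ and $\theta\sqrt n\to\infty$. By (2.1), $\epsilon(v)=O((\theta\sqrt n)^{-1/2})\to0$. The first inequality in (4.2) gives the upper bound in Theorem 1.5(b).

## 5 Proof of Theorem 4.2

*Proof.* We first show that a fixed vector $w$ with $k\ge1$ nonzero entries satisfies

$$\mathbb E\,\Theta(w)\le(1+C\sqrt{kq})\|w\|^2. \tag{5.1}$$

This is a weighted version, in expectation, of the theta function estimates of Juhász [24] and Coja-Oghlan [25].

Let $A$ be the adjacency matrix of $G$ on the support of $w$, and note that $q\le1/2$. It suffices to find $W\succeq0$ that equals $-1$ on every edge and has $\mathbb EW_{jj}\le C\sqrt{kq}$ for each $j$. Indeed, we can then take $Z=\operatorname{diag}(w)(J+W)\operatorname{diag}(w)$.

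If $kq^2>1$, put $\Delta=A-\mathbb EA$ and

$$W=\frac{\|\Delta\|I-\Delta}{1-q}.$$

This matrix is PSD and equals $-1$ on edges. Here $kq>\sqrt k\ge\log k$, so Theorem 2.3(i) gives the bound on its diagonal.

If $kq^2\le1$, we modify the vectors used for Max-Cut in [26]. Put $\tau=(kq)^{1/4}$ and

$$W=\Big(\tau I-\frac A{2\tau}\Big)^2+\frac1{4\tau^2}\sum_{\text{edges }jl}(A^2)_{jl}(e_j-e_l)(e_j-e_l)^*.$$

Both terms are PSD. On an edge $jl$ the first equals $-1+(A^2)_{jl}/(4\tau^2)$, and the second cancels the excess. On the diagonal,

$$\mathbb EW_{jj}=\tau^2+\frac{\mathbb E(A^2)_{jj}+\mathbb E(A^3)_{jj}}{4\tau^2}\le\tau^2+\frac{kq+k^2q^3}{4\tau^2}\le\frac32\sqrt{kq}.$$

This proves (5.1).

Now let $B\subseteq\{2,\dots,n\}$ have at most $h$ elements, where $h\ge p^{-2}$. The edges within $B$ are independent of $N$, and $\mathbb E[\,|N\cap B|\mid j\in N]\le1+qh$. Apply (5.1) conditionally on $N$ and then use Jensen's inequality to get

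$$\mathbb E\,\Theta(v_{N\cap B})\le\sum_{j\in B}qv_j^2\Big(1+C\sqrt{q(1+qh)}\Big)\le Cp^2\sqrt h\,\|v_B\|^2. \tag{5.2}$$

Order the coordinates by decreasing absolute value and let $K=\lceil p^{-2}\rceil$. Partition $\{2,\dots,n\}$ by the intervals $(1,K]$ and $(h,2h]$, where $h=K,2K,4K,\dots$ and $h<n$. By (5.2), the value of $\mathbb E\sqrt{\Theta(v_{N\cap B})}$ for the first interval is at most $C\sqrt p\,\|v\|$. For $(h,2h]$ it is at most

$$Cph^{3/4}|v_h|\le2Cp\sum_{h/2<j\le h}j^{-1/4}|v_j|.$$

Summing these bounds and using subadditivity of $\sqrt\Theta$ proves the theorem. □

## 6 Completing from Anchors

On the anchors the trace is fixed, so uniqueness there is a question of feasibility. That question is unaffected by rescaling rows and columns, and we may therefore choose the scaling that suits the analysis.

The next theorem is a form of the Barthe–Forster theorem [18, 19], and Appendix B gives a short proof. Its hypothesis also appears in [9] as a condition for identifiability under a rank constraint.

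**Theorem 6.1.** *Let $V\ne\{0\}$ satisfy $\dim V(T)\le\sigma|T|$ for all coordinate sets $T$. Then $\theta(DV)\le2\sigma$ for some positive diagonal matrix $D$.*

**Theorem 6.2.** *Let $S\subseteq[n]$ and $\sigma>0$ satisfy*

$$\dim U(S\cup T)-\dim U(S)\le\sigma|T|\qquad\text{for all }T\subseteq[n]\setminus S. \tag{6.1}$$

*If $p^2\ge C\sigma\log n$ and $p\ge C\theta(U(S))\log n$, then (1.2) completes $M$ with high probability.*

*Proof.* Write $M$ as the Gram matrix of $a_1,\dots,a_n\in\mathbb R^r$. Put $B=[n]\setminus S$ and $F=\operatorname{span}\{a_j:j\in B\}$. If $F=\{0\}$, then $U=U(S)$ and Theorem 2.1 applies. Assume otherwise.

Let $V$ be the restriction of $U$ to the coordinates in $B$. The left side of (6.1) is $\dim V(T)$, so Theorem 6.1 supplies a scaling $D$. Let $b_j$, $j\in B$, be the rows of a matrix whose columns are an orthonormal basis of $DV$. Then $\sum b_jb_j^*=I$ and $\|b_j\|^2\le2\sigma$. Each $b_j$ is the image of $D_{jj}a_j$ under one fixed linear isomorphism defined on $F$.

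Let $L$ be the set of anchors in $B$. For fixed $i$, the events "$j\in L$ and $(i,j)\in\Omega$" are independent over $j\in B$ and have probability at least $p^2$. By Theorem 2.2 and a union bound, with high probability

$$\sum_{j\in L}b_jb_j^*\succeq\frac p2I,\qquad \operatorname{span}\{a_j:j\in L,\ (i,j)\in\Omega\}=F\quad\text{for every }i\in[n]. \tag{6.2}$$

*The anchors are determined.* For a matrix $X$, let $X^L$ be the $n\times n$ matrix with entries $D_{jj}X_{jl}D_{ll}$ on $L\times L$ and zeros elsewhere. By the first part of (6.2), the column space of $M^L$ has $\theta\le4\sigma/p$.

Condition on a diagonal part of $\Omega$ for which that inequality holds. This fixes $M^L$. The off-diagonal part of $\Omega$, together with the whole diagonal, still contains a Bernoulli sample of rate $p$. Since $p\ge C_0(4\sigma/p)\log n$, Theorem 2.1 shows that with high probability $M^L$ is the unique nuclear norm minimizer given these entries.

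If $X$ is feasible for (1.2), then $X^L$ agrees with $M^L$ on all these entries. It is PSD with the same trace, so it has the same nuclear norm. Hence $X^L=M^L$.

*The components in $F$ are determined.* We can now write any feasible $X$ as the Gram matrix of vectors $x_i\in\mathbb R^r\oplus\mathbb R^n$ with $x_j=a_j$ for $j\in L$. By the second part of (6.2), $x_i-a_i$ is orthogonal to $F$ for every $i$. Let $K$ be the Gram matrix of the projections of the $a_i$ onto $F$. Then

$$X=K+X',\qquad M=K+M',\qquad X',M'\succeq0.$$

*The remainder is incoherent.* The matrix $M'$ is deterministic, and its column space is

$$\{(\langle a_i,h\rangle)_i:\ h\perp F\}=U(S).$$

By Theorem 2.1, program (1.1) completes $M'$ with high probability. The matrix $X'$ agrees with $M'$ on $\Omega$. If $\operatorname{Tr}X\le\operatorname{Tr}M$, then $\|X'\|_*\le\|M'\|_*$, so $X'=M'$ and $X=M$. □

*Proof of the upper bound in Theorem 1.2.* Put $\sigma=2r\kappa^2$ and choose $S$ to maximize $\dim U(S)-\sigma|S|$. Maximality gives (6.1), and comparison with the empty set gives $|S|\le r/\sigma<\kappa^{-2}$.

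Every nonzero $v\in U(S)$ therefore has $\|v\|_0^{-1/2}>\kappa$. The definition of $\kappa$ forces $\|v\|_\infty^2\le\kappa\|v\|^2$, so $\theta(U(S))\le\kappa$. Theorem 6.2 applies once $p\ge C(\log n+\sqrt{r\log n})\kappa$. If this quantity exceeds one, use $m_{\rm tr}\le n^2$. □

*Proof of Theorem 1.3(c).* Here $\dim U(T)=\max\{0,r-n+|T|\}\le r|T|/n$. The upper bound is Theorem 6.2 with $S=\emptyset$ and $\sigma=r/n$.

For the lower bound, replace $a_1$ by $ta_1$. For each $R\subseteq\{2,\dots,n\}$ with $|R|<r$, fix $h_R$ orthogonal to all $a_j$, $j\in R$, with $\langle h_R,a_1\rangle=1$. The new column space contains

$$v=(t,\langle h_R,a_2\rangle,\dots,\langle h_R,a_n\rangle),$$

which vanishes on $R$. Choose $t$ so large that $n\sum_{j>1}v_j^2<t^2$ for all of these finitely many vectors.

By Theorem 3.1, completion now requires that vertex $1$ be an anchor or have at least $r$ anchor neighbors. This has probability at most $p+2np^2/r$, which is below $1/2$ at $p=\frac14\sqrt{r/n}$. □

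For $r\le n/2$ this example has $\kappa\le\sqrt{2/n}$, so the factor $\sqrt r$ in Theorem 1.2 is needed. The term $\log n$ is needed for $M=J$. There $\kappa=1/n$, but at $m=\frac14n\log n$ the graph $G$ has an isolated non-anchor vertex with probability tending to one, and its row and column can be set to zero.

## 7 Constructing a Dual Certificate

We turn to rank-one matrices $vv^*$ with no observed diagonal. After changing signs and relabeling, assume that $v_1\ge\dots\ge v_s>0$ and that the other entries vanish. We use $G_1$ to supply the large diagonal entries of the certificate, and $G_2$ to supply the rest.

For $N\subseteq[s]$, let $\operatorname{cap}(N)$ be the maximum of $\mathbf 1^*Q\mathbf 1$ over PSD matrices $Q$ indexed by $N$ such that $Q_{jj}\le v_j^2/2$ and such that $Q_{jl}=0$ for distinct $j,l$ not adjacent in $G_1$. Capacity is monotone in $N$, and a diagonal $Q$ gives

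$$\operatorname{cap}(N)\ge\tfrac12\|v_N\|^2. \tag{7.1}$$

**Theorem 7.1.** *There is a constant $C_1\ge1$ with the following property. Let $\ell\le s$ be an integer with $p\ell\ge C_1\log n$, and call $i$ heavy if $v_i>v_\ell$. Condition on $G_1$, and suppose that the heavy vertices $i$ have pairwise disjoint sets $N_i\subseteq(\ell,s]$ of $G_1$-neighbors with $\operatorname{cap}(N_i)\ge v_i^2$. Then the off-diagonal program completes $vv^*$ with probability at least $1-n^{-3}$.*

*Proof.* For each heavy $i$, scale down a maximizer $Q_i$ so that $\mathbf 1^*Q_i\mathbf 1=v_i^2-v_\ell^2$. Let $Y_1$ be the matrix of the nonnegative quadratic form

$$x\mapsto\sum_{i\text{ heavy}}\ \sum_{j,l\in N_i}(Q_i)_{jl}(x_j-x_i)(x_l-x_i).$$

Its off-diagonal entries are supported on $G_1$, and $Y_1\mathbf 1=0$. The residuals $d_j=v_j^2-(Y_1)_{jj}$ equal $v_\ell^2$ for $j\le\ell$ and lie in $(0,v_\ell^2]$ for $\ell<j\le s$.

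Write $d$ as a positive combination of the indicators of its distinct upper level sets. There are at most $n$ such sets, all contain $[\ell]$, and one is $[s]$. They are independent of $G_2$. By Theorem 2.4, each spans a Hamilton cycle in $G_2$, except with total probability at most $2n^3e^{-p\ell/2}\le n^{-3}$.

Half the Laplacian of a cycle has diagonal equal to the indicator of its vertices. The corresponding combination of these matrices is a PSD matrix $Y_2$ with diagonal $d$. Its kernel is $\operatorname{span}(\mathbf 1)$ because one cycle covers $[s]$. Theorem 3.2 applies to $Y_1+Y_2$. □

The edges inside a neighborhood can raise its capacity well above (7.1).

**Theorem 7.2.** *Let $N$ be a fixed set of $k\ge40$ indices with $v_j\ge\beta>0$. Then*

(i) *$\operatorname{cap}(N)\ge c\beta^2k\sqrt{kp/\log n}$ with probability at least $1-n^{-4}$;*

(ii) *$\operatorname{cap}(N)\ge c\beta^2k\sqrt{kp}$ with probability at least $0.95$.*

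*Proof.* If $kp<1$, use (7.1). Otherwise, suppose that a subgraph of $G_1$ on $N$ has adjacency matrix $A'$ with $\|A'-pJ\|\le\eta$. Then

$$Q=\frac{\beta^2}2\Big(I+\frac{A'}\eta\Big)\succeq\frac{\beta^2p}{2\eta}J$$

is admissible, and $\operatorname{cap}(N)\ge\beta^2pk^2/(2\eta)$.

For (i), keep all edges. Theorem 2.3(i) allows $\eta=C\sqrt{kp\log n}$.

For (ii), delete the edges at vertices of degree above $3kp$. By Chebyshev's inequality the expected number of such vertices is at most $1/(4p)$, so there are at most $10/p$ of them with probability at least $39/40$. Theorem 2.3(ii) then allows $\eta=C\sqrt{kp}$. □

*Proof of the upper bound in Theorem 1.4.* Let $\ell=\lceil C_1\log n/p\rceil$. Given a small absolute constant $\delta$, a sufficiently large constant in the hypothesis ensures that

$$\ell\kappa^\circ\log n\le\delta. \tag{7.2}$$

Since $\kappa^\circ\ge1/s$, we have $\ell<s$.

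Each $j\in(\ell,s]$ chooses uniformly one of its $G_1$-neighbors in $[\ell]$, if it has any. Let $N_i$ be the set of vertices choosing $i$. These sets are disjoint and independent of the edges inside $(\ell,s]$. For fixed $i$, the events $j\in N_i$ are independent, each with probability $(1-(1-p)^\ell)/\ell\ge1/(2\ell)$. By Theorem 7.1 and a union bound, it suffices to show that $\operatorname{cap}(N_i)\ge v_1^2$ with probability $1-O(n^{-4})$.

Suppose first that $\kappa^\circ=v_1^2/\|v\|^2$. Then $\sum_{j>\ell}v_j^2\ge v_1^2/(2\kappa^\circ)$ by (7.2). Thus $\|v_{N_i}\|^2/v_1^2$ is a sum of independent variables in $[0,1]$ with mean at least $\log n/(4\delta)$. The Chernoff bound and (7.1) give the claim.

Suppose instead that $\kappa^\circ=v_1/\|v\|_\sharp$. The indices $j\le1/(2\kappa^\circ)$ contribute at most half of $\|v\|_\sharp$. Since $\sum_{j\le n}1/j\le2\log n$, some $h>1/(2\kappa^\circ)$ satisfies

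$$h^{3/4}v_h\ge\frac{v_1}{4\kappa^\circ\log n}.$$

By (7.2), $h/\ell\ge\log n/(2\delta)$. The Chernoff bound gives $|N_i\cap(\ell,h]|\ge h/(8\ell)$ with probability at least $1-n^{-4}$. Apply Theorem 7.2(i) to this set with $\beta=v_h$. Using $p/\log n\ge1/\ell$, we obtain

$$\operatorname{cap}(N_i)\ge\frac{c\,v_h^2h^{3/2}}{\ell^2}\ge\frac{c\,v_1^2}{16\delta^2}\ge v_1^2$$

for small $\delta$. □

*Proof of Theorem 1.5 and the lower bound in Theorem 1.3(b).* Put $g=\lfloor n/(2r)\rfloor$, $s=n-(r-1)g\ge n/2$ and $\theta=\mu r/n$. Let $M$ be block diagonal, with $r-1$ all-ones blocks of size $g$ and a first block $vv^*$, where

$$v=(\gamma,1,\dots,1)\in\mathbb R^s,\qquad \frac{\gamma^2}{\gamma^2+s-1}=\theta.$$

Then $1<\gamma^2\le2\theta n$. Since $1/g\le4r/n\le\theta$, the matrix has rank $r$ and coherence exactly $\mu$. Assume that $Cr\log n/n\le p\le1$.

It is enough to complete each diagonal block separately. Indeed, a feasible $X$ with $\operatorname{Tr}X\le\operatorname{Tr}M$ must then agree with $M$ on every diagonal block, so the Gram vectors of each block are nonzero and lie on a line. Every two blocks share an observed zero entry, except with total probability at most $r^2e^{-pg^2}\le n^{-2}$. The lines are then orthogonal, and $X=M$.

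The all-ones blocks are completed with high probability by Theorem 7.1, with no heavy vertices. For the first block take $\ell=\lceil s/2\rceil$, and let $N_1$ contain all $G_1$-neighbors of $1$ in $(\ell,s]$. With high probability $|N_1|\ge pn/10$. Conditionally on such a set, (7.1) and Theorem 7.2(ii) give

$$\operatorname{cap}(N_1)\ge c\max\{pn,\ p^2n^{3/2}\}$$

with probability at least $0.95$. This exceeds $\gamma^2$ once $p\ge C\min\{\theta,\sqrt\theta\,n^{-1/4}\}$. Theorem 7.1 proves the bound on $m_{\rm off}$. Since $m_{\rm tr}\le\min\{m_{\rm off},n^2\}$, it also gives $m_{\rm tr}\le C(rn\log n+\mu rn)$.

For the bound involving $n^{3/2}$, apply Theorem 7.1 to the all-ones block on $\{2,\dots,s\}$. With probability $1-(1-pq)^{s-1}$, vertex $1$ has an anchor neighbor $j$ in this block. Every feasible $X$ then satisfies

$$X_{11}\ge X_{1j}^2/X_{jj}=\gamma^2,$$

with equality only if its Gram vectors obey $x_1=\gamma x_j$. So the first block is completed with probability at least $1-(1-pq)^{s-1}-n^{-3}$. Taking $p\ge Cn^{-1/2}$ finishes Theorem 1.5(a).

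Now take $r=1$ and $\mu=n/2$. At $p=\lambda/\sqrt n$ the last probability tends to $1-e^{-2\lambda^2}$, which finishes Theorem 1.5(b). The same matrix has $m_{\rm tr}\le Cn^{3/2}$ and, by Theorem 4.1, $m_{\rm nuc}\ge n^2/4$. This finishes Theorem 1.3(b). □

## 8 Discussion

No refinement of the dual certificate for (1.1), whether by the rejection sampling of [1] or otherwise, can bring the sample size below $\mu rn/2$ for even one PSD matrix. Imposing positivity gains at most a factor $O(\log n)$ below $cn^{3/2}$ samples. Above that size it can gain a factor of order $\sqrt n$, and it can gain a factor of order $n^{1/4}$ with no diagonal entries at all.

Three questions remain. We proved that $\kappa^\circ$ determines $m_{\rm off}$ up to logarithms only in rank one, although we expect the same for every bounded rank. For growing rank, a parameter finer than $\kappa$ is needed to close the factor $\sqrt r$ in Theorem 1.2. Finally, we do not know whether the logarithm in Theorem 1.3(a) can be replaced by a constant.

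## References

[1] J. Narasimhan, "Low-rank matrix completion for positive semidefinite matrices," Tech. Rep. UCB/EECS-2016-79, University of California, Berkeley, 2016.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Foundations of Computational Mathematics*, vol. 9, 2009.

[3] E. J. Candès and T. Tao, "The power of convex relaxation: near-optimal matrix completion," *IEEE Trans. Information Theory*, vol. 56, 2010.

[4] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Information Theory*, vol. 57, 2011.

[5] B. Recht, "A simpler approach to matrix completion," *Journal of Machine Learning Research*, vol. 12, 2011.

[6] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Trans. Information Theory*, vol. 61, 2015.

[7] L. Ding and Y. Chen, "Leave-one-out approach for matrix completion: primal and dual analysis," *IEEE Trans. Information Theory*, vol. 66, 2020.

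[8] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[9] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[10] Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward, "Completing any low-rank matrix, provably," *Journal of Machine Learning Research*, vol. 16, 2015.

[11] S. Oymak and B. Hassibi, "New null space results and recovery thresholds for matrix rank minimization," arXiv:1011.6326, 2010.

[12] M. Wang, W. Xu, and A. Tang, "A unique 'nonnegative' solution to an underdetermined system: from vectors to matrices," *IEEE Trans. Signal Processing*, vol. 59, 2011.

[13] A. Cosse and L. Demanet, "Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation," arXiv:1801.00368.

[14] J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting," *SIAM J. Matrix Analysis and Applications*, vol. 33, 2012.

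[15] C. Delorme and S. Poljak, "Combinatorial properties and the complexity of a max-cut approximation," *European J. Combinatorics*, vol. 14, 1993.

[16] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Information Theory*, vol. 25, 1979.

[17] A. M.-C. So and Y. Ye, "Theory of semidefinite programming for sensor network localization," *Mathematical Programming*, vol. 109, 2007.

[18] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Inventiones Mathematicae*, vol. 134, 1998.

[19] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Computer and System Sciences*, vol. 65, 2002.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.

[21] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Annals of Probability*, vol. 44, 2016.

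[22] C. M. Le, E. Levina, and R. Vershynin, "Concentration and regularization of random graphs," *Random Structures & Algorithms*, vol. 51, 2017.

[23] Y. Alon and M. Krivelevich, "Random graph's Hamiltonicity is strongly tied to its minimum degree," *Electronic J. Combinatorics*, vol. 27, 2020.

[24] F. Juhász, "The asymptotic behaviour of Lovász' ϑ function for random graphs," *Combinatorica*, vol. 2, 1982.

[25] A. Coja-Oghlan, "The Lovász number of random graphs," *Combinatorics, Probability and Computing*, vol. 14, 2005.

[26] C. Carlson, A. Kolla, R. Li, N. Mani, B. Sudakov, and L. Trevisan, "Lower bounds for Max-Cut in H-free graphs via semidefinite programming," *SIAM J. Discrete Mathematics*, vol. 35, 2021.

## A Proof that the Certificate Suffices

We prove Theorem 3.2. Let $X$ be feasible, and put $\tilde X_{jl}=X_{jl}/(v_jv_l)$ for $j,l\in S$. Then $\tilde X$ is PSD and equals $1$ on every edge within $S$. Since $YJ=0$,

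$$0\le\operatorname{Tr}(Y\tilde X)=\operatorname{Tr}\big(Y(\tilde X-J)\big)=\sum_{j\in S}(X_{jj}-v_j^2).$$

Hence $\operatorname{Tr}X\ge\|v\|^2$. If equality holds, then $X$ vanishes outside $S\times S$, and the range of $\tilde X$ lies in $\ker Y$. So $\tilde X=tJ$ for some $t$. The rows of $Y$ sum to zero and its diagonal is positive, so $S$ contains an edge. That edge forces $t=1$. □

## B Proof that the Rescaling Exists

We prove Theorem 6.1. Let $a_j\in\mathbb R^k$ be the rows of a matrix whose columns form a basis of $V$. On the orthant $t\ge0$ define

$$f(t)=\log\det\Big(\sum_je^{-t_j}a_ja_j^*\Big)+2\sigma\sum_jt_j.$$

Choose a basis $\{a_j:j\in R\}$ of $\mathbb R^k$ greedily, in order of increasing $t_j$. For $x\ge0$ and $T_x=\{j:t_j>x\}$,

$$|R\cap T_x|=k-\operatorname{rank}\{a_j:j\notin T_x\}=\dim V(T_x)\le\sigma|T_x|.$$

Integrating over $x$ gives $\sum_{j\in R}t_j\le\sigma\sum_jt_j$. Let $\zeta>0$ be the smallest nonzero squared $k\times k$ minor of the basis matrix. By the Cauchy–Binet formula, $f(t)\ge\log\zeta+\sigma\sum_jt_j$, so $f$ attains its minimum.

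At a minimizer every partial derivative is nonnegative, which means that

$$e^{-t_j}a_j^*\Big(\sum_le^{-t_l}a_la_l^*\Big)^{-1}a_j\le2\sigma\qquad\text{for all }j.$$

With $D=\operatorname{diag}(e^{-t_j/2})$, the left side is the $j$th diagonal entry of the orthogonal projection onto $DV$. The largest of these entries is $\theta(DV)$. □
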